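\documentclass[centertags,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Which multi-step approximants converge in Hilbert and Hadamard spaces?\bigskip}

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: We classify the convergent multi-step schemes for finding a common fixed point of finitely many nonexpansive mappings that also minimizes given convex functions. A scheme is any fixed, strongly connected network of convex combinations, mappings, resolvents and delays, with parameters bounded away from zero. It $\triangle$-converges in all Hadamard spaces if and only if it converges in all Euclidean spaces, and two finite tests on its graph decide whether it does. For a single mapping, which may be total asymptotically nonexpansive, we then allow arbitrary weights and arbitrary powers. We prove that such an iteration converges weakly in Hilbert spaces if and only if it converges for plane rotations. This second theorem does not extend to all Hadamard spaces. We construct exponents $m_n$ for which $x_{n+1}=\frac12x_n\oplus\frac12T^{m_n}x_n$ finds a fixed point of every nonexpansive mapping of a Hilbert space that has one, but fails for an isometry of a Hadamard space.

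\noindent\textbf{Keywords and Phrases}: Multi-step iteration, Hadamard space, Proximal point algorithm, Total asymptotically nonexpansive mapping, Graph folding, Flat torus.

\noindent\textbf{2020 Mathematics Subject Classification:} 47H09, 47J26, 53C23, 65K10.

\section{Introduction}

Many algorithms of metric fixed point theory and convex optimization are assembled from three operations: applying a mapping, applying a resolvent, and taking a convex combination. The iterations of Mann and Ishikawa \cite{Reich,TanXu}, the implicit iteration of Xu and Ori \cite{XuOri} and the proximal point algorithm are of this kind. For asymptotically nonexpansive mappings, Schu \cite{Schu} replaced $T$ by $T^n$ at the $n$th step. Bruck, Kuczumow and Reich \cite{BKR} allowed other powers $T^{m_n}$, provided that the indices with $m_{n+1}=m_n+1$ occur with bounded gaps. Combettes and Glaudin \cite{CG} gave general sufficient conditions for iterations with memory in Hilbert spaces.

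A large literature carries these methods to Hadamard spaces, one scheme at a time; see, for instance, \cite{Bacak13,CAC,DP}. Khan and Maqbool \cite{KM} treat a proximal step followed by $m$ steps of Schu's type. They also point to the general task of converting linear convergence theorems into nonlinear ones. Two questions underlie this work. Which schemes converge? And does a scheme that converges in Hilbert spaces automatically converge in Hadamard spaces? Ebner \cite{Ebner} proved a transfer principle of this sort for subdivision schemes. In the opposite direction, Lytchak and Petrunin \cite{LP} showed that cyclic projections onto sets without a common point can behave worse in Hadamard spaces than in Hilbert spaces.

We answer both questions for problems that have a solution, in two settings. For schemes of fixed shape with parameters bounded away from zero, Theorem \ref{thm:class} gives a complete classification, and the transfer is automatic. It allows any number of nonexpansive mappings and convex functions, finite memory, and implicit steps. For one mapping with arbitrary weights and powers, Theorem \ref{thm:rot} gives a necessary and sufficient condition for weak convergence in Hilbert spaces. The same condition is exact in locally compact Hadamard spaces, and in all Hadamard spaces when the powers are bounded. Theorem \ref{thm:counter} shows that the transfer fails once both restrictions are dropped, already for Schu's iteration.

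Section 2 fixes notation and collects the known facts that we use. Section 3 proves the three theorems in the order just described, and closes with a comparison with earlier work and two questions.

\section{Preliminaries}

We refer to \cite{Bacak,BH} for background. A Hadamard space is a complete $CAT(0)$ space $(X,d)$. A nonempty closed convex subset is again a Hadamard space, so our mappings will be defined on all of $X$. The metric is jointly convex, and the point $z=(1-\alpha)x\oplus\alpha y$ of the geodesic $[x,y]$ satisfies
\begin{equation}\label{CN}
d^2(z,p)+\alpha(1-\alpha)d^2(x,y)\le(1-\alpha)d^2(x,p)+\alpha d^2(y,p)\qquad(p\in X),
\end{equation}
\begin{equation}\label{var}
\alpha(1-\alpha)d^2(x,y)=(1-\alpha)d^2(z,x)+\alpha d^2(z,y).
\end{equation}

For a bounded sequence $\{x_n\}$, the function $r(y)=\limsup_n d(x_n,y)$ has a unique minimizer $q$, the asymptotic center. By \eqref{CN},
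\begin{equation}\label{center}
r(q)^2+d^2(q,y)\le r(y)^2\qquad(y\in X).
\end{equation}
The sequence $\triangle$-converges to $q$ if all its subsequences have asymptotic center $q$. Every bounded sequence has a $\triangle$-convergent subsequence. In a Hilbert space $\triangle$-convergence is weak convergence. In a locally compact Hadamard space closed balls are compact, and $\triangle$-convergence is strong convergence.

We write $F(T)$ for the fixed point set of $T:X\to X$. In this paper $T$ is called \emph{total asymptotically nonexpansive} if there are numbers $\eps_k\ge0$ with $\eps_0=0$, $\eps_k\to0$ and
\begin{equation}\label{TAN}
d(T^kx,T^ky)\le d(x,y)+\eps_k\bigl(1+d(x,y)\bigr)\qquad(x,y\in X,\ k\ge0).
\end{equation}
This is the class of \cite{ACZ} under the usual linear growth condition, which is (C2) in \cite{KM}. Nonexpansive mappings are the case $\eps_k=0$.

The next two lemmas are standard; compare \cite{DP,KM}.

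\begin{lemma}\label{opial}
Let $F\subset X$ be nonempty. Suppose that $\lim_nd(x_n,p)$ exists and is finite for every $p\in F$, and that every $\triangle$-convergent subsequence of $\{x_n\}$ has its limit in $F$. Then $\{x_n\}$ $\triangle$-converges to a point of $F$.
\end{lemma}

\begin{proof}
If $p,p'$ are subsequential $\triangle$-limits, adding the two instances of \eqref{center} gives $p=p'$. Thus every subsequence $\{u_n\}$ has a further subsequence with $\triangle$-limit $p$. Hence $\limsup d(u_n,y)\ge\lim d(x_n,p)$ for all $y$, and $p$ is the asymptotic center of $\{u_n\}$.
\end{proof}

\begin{lemma}\label{demi}
Let $T$ be uniformly continuous and satisfy \eqref{TAN}. If $\{x_n\}$ $\triangle$-converges to $q$ and $d(x_n,Tx_n)\to0$, then $Tq=q$.
\end{lemma}

\begin{proof}
For each $k$ we have $d(x_n,T^kx_n)\to0$, so $r(T^kq)\le r(q)+\eps_k(1+r(q))$. By \eqref{center}, $T^kq\to q$. Continuity gives $Tq=q$.
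\end{proof}

For a proper convex lower semicontinuous (lsc) function $f$ on $X$ and $k>0$, the resolvent $J^f_kx$ is the minimizer of $f+\frac1{2k}d^2(x,\cdot)$.

\begin{lemma}[see \cite{AGS,Bacak}]\label{res}
The mapping $J_k^f$ is nonexpansive and $F(J_k^f)=\arg\min f$. The distance $d(x,J_k^fx)$ is nondecreasing in $k$, and
\[
d^2(J^f_kx,p)+d^2(x,J^f_kx)\le d^2(x,p)\qquad(p\in\arg\min f).
\]
\end{lemma}

The Euclidean cone over a metric space $M$ is $[0,\infty)\times M$, with $\{0\}\times M$ collapsed to a point (the apex) and with
$d^2((r,u),(s,v))=r^2+s^2-2rs\cos\min\{\pi,d_M(u,v)\}$.

\begin{lemma}[Berestovskii; {\cite[I.5.9 and II.3.14]{BH}}]\label{cone}
The Euclidean cone over a complete $CAT(1)$ space is a Hadamard space.
\end{lemma}

Let $\T$ be the unit circle in $\mathbb C$ and $\delta_k$ the unit mass at $k\in\Z$. For finitely supported $\nu:\Z\to\mathbb R$ put $\widehat\nu(z)=\sum_k\nu(k)z^k$. We use three classical theorems.
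\begin{itemize}
\item (Kirszbraun) A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.
\item (Herglotz) A positive definite function on $\Z$ has the form $k\mapsto\int_\T z^k\,d\sigma$ for a finite positive measure $\sigma$.
\item (Bohr) If the translates of $\ell:\Z\to\mathbb R$ form a totally bounded set in $\ell^\infty(\Z)$, then the limits $c(z)=\lim_N N^{-1}\sum_{s=1}^N\ell(s)z^{-s}$ exist for $z\in\T$. If they vanish for all $z\ne1$, then $\ell$ is constant.
\end{itemize}

\section{Main results}

A \emph{scheme} is a finite strongly connected directed graph $G=(V,E)$ in which one or two edges enter each vertex. Loops and parallel edges are allowed. An edge $e$ goes from $o(e)$ to $t(e)$. It carries an integer \emph{delay} $\tau_e\ge0$ and one of the labels $I,J,T_1,\dots,T_m$. We assume $\tau:=\max_e\tau_e\ge1$. Edges labelled $I$ or $J$ are called \emph{neutral}.

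A \emph{problem} for $G$ consists of a Hadamard space $X$, nonexpansive mappings $T_1,\dots,T_m$ of $X$, and a proper convex lsc function $f_e$ for each $J$-edge, such that
\[
\F=\bigcap_{i=1}^mF(T_i)\cap\bigcap_e\arg\min f_e\ne\emptyset.
\]
Fix $a\in(0,\frac12]$. The \emph{parameters} are step sizes $k_e(n)\ge a$ and weights $\alpha_e(n)\ge a$ with $\sum_{t(e)=v}\alpha_e(n)=1$ for each $v$. Let $A_e(n)$ be the identity, $J^{f_e}_{k_e(n)}$ or $T_i$, according to the label of $e$. A \emph{run} is a family $x_v(n)\in X$ ($v\in V$, $n>-\tau$) such that
\begin{equation}\label{run}
x_v(n)=\bigoplus_{t(e)=v}\alpha_e(n)\,y_e(n),\qquad y_e(n)=A_e(n)\,x_{o(e)}(n-\tau_e)\qquad(n\ge1).
\end{equation}
Compositions and nested convex combinations are obtained by adding vertices. The scheme is \emph{explicit} if every directed cycle has positive total delay. In that case the points \eqref{run} can be computed one after another.

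A \emph{folding} of a labelled graph is an equivalence relation on its vertices with two properties:
\begin{enumerate}
\item the two ends of each neutral edge are equivalent;
\item if $e,e'$ have the same label $T_i$ and $o(e),o(e')$ are equivalent, then so are $t(e),t(e')$.
\end{enumerate}
There is a smallest folding. The graph \emph{folds to a point} if this folding has only one class. This is a one-sided form of the folding of Stallings \cite{Stallings}. The \emph{vector} of a directed walk is $(s,k_1,\dots,k_m)$, where $s$ is its total delay and $k_i$ counts its $T_i$-edges. Our two conditions are:
\begin{itemize}
\item[(F)] $G$ folds to a point;
\item[(A)] the vectors of the directed cycles of $G$ generate the group $\Z^{1+m}$.
\end{itemize}

We need one analytic and one combinatorial lemma.

\begin{lemma}\label{energy}
Assume (A). Let $\rho_v(n)\ge0$ and $D_v(n)\ge0$ satisfy
\begin{equation}\label{super}
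\rho_v(n)+D_v(n)\le\sum_{t(e)=v}\alpha_e(n)\rho_{o(e)}(n-\tau_e)\qquad(v\in V,\ n\ge1).
\end{equation}
Then $\lim_n\rho_v(n)$ exists for each $v$, and $\sum_{v,n}D_v(n)\le K\max_{v,\,n\le0}\rho_v(n)$, where $K$ depends only on $G$ and $a$.
\end{lemma}

\begin{proof}
Put $R(n)=\max\{\rho_v(k):v\in V,\ n-\tau<k\le n\}$. Suppose that $\max_v\rho_v(n)>R(n-1)$. By \eqref{super}, every edge entering a maximizing vertex has delay $0$ and starts at a maximizing vertex. Strong connectivity then forces all delays to vanish, a contradiction. So $R$ is nonincreasing.

By (A), the delays of the cycles have greatest common divisor $1$. Hence there is $L\ge1$ such that, for all $u,v\in V$ and $l\ge L$, some directed walk from $u$ to $v$ has delay $l$: take a walk through all the vertices and insert cycles. Fix such walks for $L\le l<L+\tau$. Let $N$ bound their numbers of edges, and put $c=a^N$.

Fix $u\in V$ and $k\ge1$. The numbers $h_v(n)=R(k-1)-\rho_v(n)$ are nonnegative for $n\ge k-\tau$. For $n\ge k$, \eqref{super} gives $h_v(n)\ge D_v(n)$ and $h_{t(e)}(n)\ge a\,h_{o(e)}(n-\tau_e)$. Following the chosen walks, we get $h_v(n)\ge c\,h_u(k)$ for all $v$ and $k+L\le n<k+L+\tau$. Therefore
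\[
D_u(k)\le R(k-1)-\rho_u(k)\le c^{-1}\bigl(R(k-1)-R(k-1+L+\tau)\bigr).
\]
The right-hand sides sum over $k$ to at most $c^{-1}(L+\tau)R(0)$. Both assertions follow.
\end{proof}

Let $\widetilde G$ be the graph on $V\times\Z$ that has, for each $e\in E$ and $n\in\Z$, an edge from $(o(e),n-\tau_e)$ to $(t(e),n)$ with the label of $e$.

\begin{lemma}\label{lift}
If (F) and (A) hold, then $\widetilde G$ folds to a point.
\end{lemma}

\begin{proof}
The smallest folding of $\widetilde G$ is invariant under the shift $(v,n)\mapsto(v,n+1)$. So $\Z$ acts on its set $Q$ of classes. Call $u,v\in V$ related if $(u,k)$ and $(v,l)$ are equivalent for some $k,l$. This is a folding of $G$, so by (F) the action on $Q$ is transitive. We may therefore identify $Q$ with a quotient group of $\Z$ in such a way that the class of $(v,n)$ is $\phi(v)+n$, for some $\phi:V\to Q$.

Put $\theta(e)=\phi(t(e))-\phi(o(e))+\tau_e\in Q$. By property (1), $\theta(e)=0$ for neutral edges. Two edges with the same label $T_i$ have lifts that start in the same class. By property (2), they have the same value of $\theta$, say $\theta_i$. Every label $T_i$ occurs, by (A). Summing $\theta$ along cycles shows that the surjective homomorphism
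\[
\Z^{1+m}\to Q,\qquad(s,k_1,\dots,k_m)\mapsto s-\sum_ik_i\theta_i,
\]
vanishes on all cycle vectors. By (A), $Q$ is trivial.
\end{proof}

\begin{theorem}\label{thm:class}
For a scheme $G$ the following are equivalent.
\begin{itemize}
\item[(i)] For every problem in a Hadamard space, all parameters and every run, the sequences $\{x_v(n)\}$, $v\in V$, $\triangle$-converge to one and the same point of $\F$.
\item[(ii)] There are a vertex $v$ and a choice of parameters such that, for every problem in a Euclidean space and every run, $\{x_v(n)\}$ converges to a point of $\F$.
\item[(iii)] $G$ satisfies (F) and (A).
\end{itemize}
In this case there are $K$ and $n_0$, depending only on $G$ and $a$, such that for all $v$, $i$ and $p\in\F$,
\begin{equation}\label{rate}
\sum_{n\ge n_0}d^2\bigl(x_v(n),T_ix_v(n)\bigr)\le K\max_{u\in V,\,k\le0}d^2(x_u(k),p).
\end{equation}
\end{theorem}

\begin{proof}
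Clearly (i) implies (ii).

\textbf{(iii)$\Rightarrow$(i).} Fix $p\in\F$. Put $\rho_v(n)=d^2(x_v(n),p)$ and
\[
D_v(n)=\sum_{t(e)=v}\alpha_e(n)d^2(x_v(n),y_e(n))+\sum_{\substack{t(e)=v\\ e\text{ neutral}}}\alpha_e(n)d^2\bigl(y_e(n),x_{o(e)}(n-\tau_e)\bigr).
\]
Then \eqref{super} follows from \eqref{CN}, \eqref{var} and Lemma \ref{res}. Call a sequence of distances attached to the run \emph{small} if its squares obey a bound of the form \eqref{rate}, with $K$ and $n_0$ independent of the problem, the parameters, the run and $p$. Sums and fixed shifts of small sequences are small. By Lemma \ref{energy}, every distance occurring in $D_v(n)$ is small, and $\lim_nd(x_v(n),p)$ exists.

Declare $(u,k)$ and $(v,l)$ equivalent if $d(x_u(n+k),x_v(n+l))$ is small. This relation has property (1) on $\widetilde G$, by what we have just shown. It has property (2) because $T_i$ is nonexpansive and $d(x_{t(e)}(n),T_ix_{o(e)}(n-\tau_e))$ is small for each $T_i$-edge $e$. By Lemma \ref{lift}, all vertices of $\widetilde G$ are equivalent.

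Now choose a $T_i$-edge $e$. The points $x_{t(e)}(n)$ and $x_{o(e)}(n-\tau_e)$ are both at small distance from $x_v(n)$, and \eqref{rate} follows. For a $J$-edge $e$, the same argument and the monotonicity in Lemma \ref{res} give $d(x_v(n),J_a^{f_e}x_v(n))\to0$. By Lemmas \ref{demi} and \ref{opial}, $\{x_v(n)\}$ $\triangle$-converges to a point of $\F$. The limit does not depend on $v$, since $d(x_u(n),x_v(n))\to0$.

\textbf{(ii)$\Rightarrow$(iii).} We take all $f_e=0$. In both constructions below $y_e(n)=x_{t(e)}(n)$ for every edge, so \eqref{run} holds for all parameters.

Suppose that (F) fails. Let $Q$ be the set of classes of the smallest folding of $G$, and let $b_v$ be the basis vector of $\mathbb R^Q$ indexed by the class of $v$. Put $T_i0=0$, and $T_ib_{o(e)}=b_{t(e)}$ for each $T_i$-edge $e$. This is well defined by (2). It is nonexpansive because the basis is orthonormal, and we extend it to $\mathbb R^Q$ by Kirszbraun's theorem. Then $0\in\F$, and $x_v(n)=b_v$ is a run. If some $b_v$ belonged to $\F$, no edge would leave the class of $v$. This contradicts strong connectivity, so (ii) fails.

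Suppose that (A) fails. Then some nontrivial character
\[
\chi(s,k_1,\dots,k_m)=\omega^{-s}z_1^{k_1}\cdots z_m^{k_m}\qquad(\omega,z_i\in\T)
\]
equals $1$ on the vectors of all closed directed walks. Fix a base vertex, and let $\phi(v)$ be the value of $\chi$ on the vector of a directed walk from it to $v$. This does not depend on the walk, because any two can be closed up by the same return walk. For the rotations $T_ix=z_ix$ of $\mathbb C$, the family $x_v(n)=\omega^n\phi(v)$ is a run on the unit circle. If some $z_i\ne1$, then $\F=\{0\}$. Otherwise $\omega\ne1$ and the run does not converge. Again (ii) fails.
\end{proof}

\begin{remark}\label{examples}
Condition (F) is checked by merging vertices, and (A) by integer row reduction. For $m=1$, (A) implies (F). Indeed, the $T_1$-edges permute the classes cyclically, so the number of classes divides the number of $T_1$-edges on every cycle. Thus, for $s,t\ge1$, the iteration
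\[
x_n=\tfrac12T^kx_{n-s}\oplus\tfrac12T^lx_{n-t}
\]
always $\triangle$-converges to a fixed point if and only if $|sl-tk|=1$. For two mappings both conditions matter. Averaging $x_n$, $T_1x_n$ and $T_2T_1x_n$ gives a convergent scheme. Averaging $x_n$, $T_1x_n$ and $T_1T_2x_n$ gives the same cycle vectors but violates (F): on $\mathbb R$, with $T_1x=|x|$ and $T_2x=-x$, it stays at $1$.
\end{remark}

The proof also handles the powers $T_i^n$ when a single step suffices for the folding. Let $G_1$ be the subgraph of $\widetilde G$ formed by the edges that end in $V\times\{0\}$.

\begin{corollary}\label{cor:TAN}
Let $G$ be explicit and satisfy (A), and suppose that $G_1$ folds to a point. Let $T_1,\dots,T_m$ be uniformly continuous and satisfy \eqref{TAN} with $\sum\eps_n<\infty$, and let $\F\neq\emptyset$. If $A_e(n)=T_i^n$ on the $T_i$-edges, then every run $\triangle$-converges to a point of $\F$.
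\end{corollary}

\begin{proof}
Fix $p\in\F$. Step $n$ multiplies the largest value so far of $1+d(\cdot,p)$ by at most $(1+\eps_n)^{|V|}$, so the run is bounded. Hence \eqref{super} holds with an error $O(\eps_n)$ on the right. List the pairs $(v,n)$ in order of computation, and add to $\rho_v(n)$ the errors of all later pairs. Then \eqref{super} holds exactly. By Lemma \ref{energy}, $D_v(n)\to0$ and $d(x_v(n),p)$ converges.

The relation $d(x_u(n+k),x_v(n+l))\to0$ is a folding of $G_1$, because all $T_i$-edges of one step use the same power. Writing $x_n=x_v(n)$, we obtain $d(x_n,T_i^nx_n)\to0$, $d(x_n,J_a^{f_e}x_n)\to0$ for $J$-edges, and $d(x_n,x_{n-\tau_e})\to0$ for all edges. The delays have greatest common divisor $1$, so $d(x_n,x_{n+1})\to0$. Consequently $d(x_n,T_i^{n+1}x_n)\to0$. Uniform continuity gives $d(T_ix_n,T_i^{n+1}x_n)\to0$, whence $d(x_n,T_ix_n)\to0$. Apply Lemmas \ref{demi} and \ref{opial}.
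\end{proof}

We now consider a single mapping $T$ and let the shape, the weights and the powers vary freely. The only \emph{step} of depth $0$ is the identity $I$. A step of depth at most $h+1$ is $I$ or an expression
\begin{equation}\label{step}
S=(1-\alpha)T^kS'\oplus\alpha T^lS'',
\end{equation}
where $\alpha\in[0,1]$, $k,l\ge0$, and $S',S''$ have depth at most $h$. Starting from $\mu_I=\delta_0$ and $\eps(I)=0$, define
\begin{align*}
\mu_S&=(1-\alpha)\,\delta_k*\mu_{S'}+\alpha\,\delta_l*\mu_{S''},\\
\eps(S)&=(1-\alpha)(\eps_k+\eps(S'))+\alpha(\eps_l+\eps(S'')).
\end{align*}
For the rotation $Tx=zx$ of $\mathbb C$ we have $Sx=\widehat\mu_S(z)x$.

Fix $h$ and steps $S_1,S_2,\dots$ of depth at most $h$, and write $\mu_n=\mu_{S_n}$. We study the iteration
\begin{equation}\label{iter}
x_{n+1}=S_nx_n,
\end{equation}
started at any index, under the condition
\begin{equation}\tag{R}
\sum_n\bigl(1-|\widehat\mu_n(z)|^2\bigr)=\infty\qquad\text{for every }z\in\T\setminus\{1\}.
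\end{equation}
With $b(S)=1-\max_k\mu_S(k)$, we have
\begin{equation}\label{fourier}
1-|\widehat\mu_S(z)|^2=\tfrac12\sum_{k,l}\mu_S(k)\mu_S(l)|z^k-z^l|^2\le4b(S).
\end{equation}
The usual convergence proofs begin by showing $d(x_n,Tx_n)\to0$. We use instead the weaker fact that $x_n$ is nearly periodic.

\begin{lemma}\label{recur}
Let $T$ be a self-mapping of a Hadamard space satisfying \eqref{TAN}, with $F(T)\ne\emptyset$ and $\sum_n\eps(S_n)<\infty$. Let $\{x_n\}$ satisfy \eqref{iter}. Then:
\begin{itemize}
\item[(i)] $\lim_nd(x_n,p)$ exists for every $p\in F(T)$;
\item[(ii)] the numbers $W_n=\sum_k\mu_n(k)d^2(x_{n+1},T^kx_n)$ have a finite sum;
\item[(iii)] under (R), there are points $y_n$ and integers $M_n\ge1$ with $d(x_n,y_n)\to0$ and $d(y_n,T^{M_n}y_n)\to0$. The $M_n$ can be taken bounded if the powers in the $S_n$ are bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Here $K$ denotes constants independent of $n$. Since the $\eps_k$ are bounded, convexity of the metric and induction on the depth give
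\begin{equation}\label{lip}
1+d(Sx,Sy)\le(1+K\eps(S))(1+d(x,y)).
\end{equation}
Taking $y=p$ proves (i). Let $B$ consist of $p$ and all points $T^jSx_n$, where $j\ge0$ and $S$ is a subexpression of $S_n$. This set is bounded and $T$-invariant. On it, $T^k$ increases distances and squared distances by at most $K\eps_k$.

\textbf{(ii).} Fix $x=x_n$. For a subexpression \eqref{step} of $S_n$ put $u=T^kS'x$ and $v=T^lS''x$. Define $D(I)=0$ and
\begin{align*}
D(S)&=\alpha(1-\alpha)d^2(u,v)+(1-\alpha)D(S')+\alpha D(S''),\\
W(S)&=\sum_j\mu_S(j)d^2(Sx,T^jx).
\end{align*}
Induction with \eqref{CN} gives $d^2(Sx,p)+D(S)\le d^2(x,p)+K\eps(S)$. Hence $\sum_nD(S_n)<\infty$. Next,
\[
d^2(Sx,T^{k+j}x)\le2d^2(Sx,u)+2d^2(S'x,T^jx)+K\eps_k,
\]
and likewise for the other branch. By \eqref{var} and induction, $W(S)\le K(D(S)+\eps(S))$. This proves (ii).

\textbf{(iii).} We claim that each subexpression $S$, of depth at most $r$, has an exponent $j(S)$ with $\mu_S(j(S))\ge2^{-r}$ and
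\begin{equation}\label{drift}
d(Sx,T^{j(S)}w)\le d(x,w)+K\bigl(\sqrt{b(S)D(S)}+\eps(S)\bigr)\qquad(w\in B).
\end{equation}
Put $j(I)=0$. In \eqref{step} we may assume $\alpha\le\frac12$, and we put $j(S)=k+j(S')$. The bound on its mass is clear. Note that $(1-\alpha)b(S')+\alpha b(S'')\le b(S)$.

If $j(S)=l+j(S'')$, then \eqref{drift} follows from convexity of the metric, the claims for $S'$ and $S''$, and the Cauchy--Schwarz inequality. Otherwise $\mu_S$ has two distinct atoms of mass at least $2^{-h}\alpha$. So $\alpha\le2^hb(S)$, and
\[
d^2(Sx,u)=\alpha^2d^2(u,v)\le2\alpha D(S)\le2^{h+1}b(S)D(S).
\]
Moreover $d(u,T^{j(S)}w)\le d(S'x,T^{j(S')}w)+K\eps_k$. The numbers $b(S')$, $D(S')$ and $\eps_k+\eps(S')$ are at most $2b(S)$, $2D(S)$ and $2\eps(S)$, respectively. The claim for $S'$ now gives \eqref{drift}.

Write $b_i=b(S_i)$. By (R) and \eqref{fourier}, $\sum b_i=\infty$. For large $n$ let $N$ be the largest index with $\sum_{N\le i<n}b_i\ge1$. This sum is at most $2$, and $N\to\infty$ with $n$. Some $s\in[N,n)$ has $b_s>0$ and $W_s/b_s\le\sum_{i\ge N}W_i$. Since $\mu_s$ has at most $2^h$ atoms, two of them, say $k<l$, have mass at least $2^{-h}b_s$. So $T^kx_s$ and $T^lx_s$ are both within $(2^h\sum_{i\ge N}W_i)^{1/2}$ of $x_{s+1}$.

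Starting from each of these two points, apply \eqref{drift} to $S_{s+1},\dots,S_{n-1}$ in turn. By Cauchy--Schwarz, the accumulated error is at most
\[
K\Bigl(2\sum_{i\ge N}D(S_i)\Bigr)^{1/2}+K\sum_{i\ge N}\eps(S_i)\longrightarrow0.
\]
Thus, with $j=\sum_{s<i<n}j(S_i)$, we can take $y_n=T^{j+k}x_s$ and $M_n=l-k$.
\end{proof}

\begin{theorem}\label{thm:rot}
Let the steps $S_n$ have bounded depth and satisfy (R). Let $T$ be a uniformly continuous total asymptotically nonexpansive mapping of a Hadamard space $X$, with $F(T)\neq\emptyset$ and $\sum_n\eps(S_n)<\infty$. (The last condition is automatic for nonexpansive $T$.) Then every sequence \eqref{iter} $\triangle$-converges to a fixed point of $T$ in each of the following cases:
\begin{itemize}
\item[(a)] $X$ is a closed convex subset of a real Hilbert space;
\item[(b)] $X$ is locally compact;
\item[(c)] the powers occurring in the $S_n$ are bounded.
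\end{itemize}
Conversely, if (R) fails, then for some plane rotation, starting index and starting point, the sequence \eqref{iter} does not converge to a fixed point.
\end{theorem}

\begin{proof}
If the series in (R) converges at $z\ne1$, then $\prod_{n\ge N}|\widehat\mu_n(z)|>0$ for large $N$. For $Tx=zx$ and $x_N=1$, the sequence stays away from the only fixed point $0$. This proves the converse.

Assume (R). By Lemmas \ref{opial} and \ref{recur}(i), it suffices to show that the $\triangle$-limit $q$ of any subsequence $\{x_{n_j}\}$ is fixed. Lemma \ref{recur}(iii) supplies, after relabelling, $y_j$ and $M_j\ge1$ with
\begin{equation}\label{period}
d(x_{n_j},y_j)\to0,\qquad d(y_j,T^{M_j}y_j)\to0.
\end{equation}
In cases (a) and (b) we may assume $M_j\to\infty$. Indeed, if $M_j=M$ along a subsequence, uniform continuity gives $d(y_j,T^{sM}y_j)\to0$ for each $s$, and we let $s$ grow slowly with $j$.

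\textbf{Case (a).} Place the origin at a fixed point. For $k\in\Z$ and large $j$ put $y_{j,k}=T^{M_j+k}y_j$. After passing to a subsequence, $y_{j,k}\rightharpoonup q_k\in X$ for every $k$, and all the inner products $\langle y_{j,k},y_{j,l}\rangle$ converge. Here $q_0=q$.

For $s\in\Z$, applying $T^{M_j+k+s}$ to the second relation in \eqref{period} gives
\[
\|T^{M_j+s}y_{j,k}-y_{j,k+s}\|\to0.
\]
Since $\eps_{M_j+s}\to0$, the limits of $\|y_{j,k}\|$ and $\|y_{j,k}-y_{j,l}\|$ do not increase when $k$ and $l$ are shifted by $s$. As $s$ may have either sign, these limits are shift invariant. By Herglotz's theorem, there is a finite measure $\sigma$ on $\T$ such that
\begin{equation}\label{spectral}
\Bigl\|\sum_k\nu(k)q_k\Bigr\|^2\le\lim_j\Bigl\|\sum_k\nu(k)y_{j,k}\Bigr\|^2=\int|\widehat\nu|^2\,d\sigma
\end{equation}
for all finitely supported real $\nu$.

Call a sequence of finitely supported probability measures $\nu_n$ \emph{averaging} if $\widehat\nu_n(z)\to0$ for all $z\in\T\setminus\{1\}$. Then $\widehat\nu_n$ converges in $L^2(\sigma)$ to the indicator of $\{1\}$. By \eqref{spectral}, there is a single point $\bar q\in X$ such that $\sum_k\nu_n(k)q_k\to\bar q$ strongly for every averaging sequence.

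For $x\in X$ and finitely supported $\nu\ge0$ of total mass at most $1$, define
\[
\Psi(x,\nu)=\lim_j\Bigl\|x-\sum_k\nu(k)y_{j,k}\Bigr\|^2=\|x\|^2-2\sum_k\nu(k)\langle x,q_k\rangle+\int|\widehat\nu|^2d\sigma.
\]
This function is jointly convex. For $x$ in a bounded set and $s\ge0$,
\begin{equation}\label{psi}
\Psi(T^sx,\delta_s*\nu)-\Psi(x,\nu)\le K\eps_s.
\end{equation}
Indeed, this follows from \eqref{TAN} for $\nu=0$ and for $\nu=\delta_k$. The left side is affine in $\nu$, because the integrals cancel.

In \eqref{psi} take $x=\bar q$ and let $\nu$ run through the uniform distributions on $\{1,\dots,n\}$. In the limit, $\|T^s\bar q-\bar q\|^2\le K\eps_s$. Hence $T^s\bar q\to\bar q$, and $\bar q\in F(T)$. The point $\bar q$ is a limit of convex combinations of the $q_k$, so it does not depend on the origin. We may therefore repeat the construction with the origin at $\bar q$. From now on $\bar q=0$.

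Joint convexity, \eqref{psi} and induction on the depth give
\[
\Psi(S_nx_n,\mu_n*\nu)\le\Psi(x_n,\nu)+K\eps(S_n).
\]
Fix $N$ and $t\in(0,1]$. Iterate this from time $N$ with $\nu=t\delta_0$, and put $\nu_n=\mu_N*\dots*\mu_{n-1}$. Dropping the integral on the left, we obtain
\[
\|x_n\|^2-2t\Bigl\langle x_n,\sum_k\nu_n(k)q_k\Bigr\rangle\le\|x_N\|^2-2t\langle x_N,q\rangle+t^2\sigma(\T)+K\sum_{i\ge N}\eps(S_i).
\]
By (R), $\{\nu_n\}$ is averaging, so the left side tends to $\lim_n\|x_n\|^2$. Now let $N=n_j\to\infty$. We get $2t\|q\|^2\le t^2\sigma(\T)$. Letting $t\to0$ gives $q=0\in F(T)$.

\textbf{Cases (b) and (c).} In case (b) we have $x_{n_j}\to q$, so \eqref{period} gives $T^{M_j}q\to q$. In case (c) we may assume that $M_j=M$ is constant. Lemma \ref{demi} then gives $T^Mq=q$, and we redefine $M_j=jM$. In both cases $q$ lies in
\[
Y=\{y\in X:T^{M_j}y\to y\}.
\]
This set contains $F(T)$ and is $T$-invariant. It is closed by \eqref{TAN}. It is also convex: for $z\in[y,y']$ with $y,y'\in Y$, apply \eqref{CN} with $p=T^{M_j}z$ and use \eqref{TAN}. For $y,y'\in Y$,
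\[
d(Ty,Ty')=\lim_jd(T^{M_j+1}y,T^{M_j+1}y')\le d(y,y')=\lim_jd(T^{M_j}y,T^{M_j}y')\le d(Ty,Ty').
\]
So $T$ is isometric on $Y$ and preserves its geodesics. Hence, on $Y$, every $S_n$ is nonexpansive and commutes with $T$.

Fix $N$, and put $w_N=q$ and $w_{n+1}=S_nw_n$. For $k\in\Z$, the distance $d(w_n,T^{|k|}w_n)$ decreases to a limit $\ell(k)$, and $\ell(k-l)$ is an invariant pseudometric on $\Z$. It is totally bounded. In case (c) this holds because $Y=F(T^M)$, so that $\ell$ is periodic. In case (b) it holds because $\ell(k-l)=d(T^kw,T^lw)$ for $k,l\ge0$, where $w$ is a cluster point of $\{w_n\}$.

Since $|\ell(s+k)-\ell(s+l)|\le\ell(k-l)$, Bohr's theorem applies to $\ell$, and its coefficients satisfy $|c(z)|\,|z^k-z^l|\le\ell(k-l)$. By \eqref{fourier},
\[
2|c(z)|^2\bigl(1-|\widehat\mu_n(z)|^2\bigr)\le\sum_{k,l}\mu_n(k)\mu_n(l)d^2(T^kw_n,T^lw_n)\le4W_n,
\]
where $W_n$ is formed from $\{w_n\}$. Lemma \ref{recur}(ii) and (R) force $c(z)=0$ for $z\ne1$. Thus $\ell\equiv\ell(0)=0$.

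It follows that $\inf_nd(w_n,F(T))=0$. In case (b) the point $w$ is fixed. In case (c) the orbit of $w_n$ is finite, its diameter tends to $0$, and its circumcenter in $Y$ is fixed. As $d(w_n,p)$ is nonincreasing for $p\in F(T)$, \eqref{lip} yields
\[
\inf_{p\in F(T)}\lim_nd(x_n,p)\le\limsup_nd(x_n,w_n)\le d(x_N,q)+K\sum_{i\ge N}\eps(S_i).
\]
Let $N=n_j\to\infty$ and apply \eqref{center} to $\{x_{n_j}\}$. This gives $d(q,F(T))=0$, so $q\in F(T)$.
\end{proof}

\begin{remark}\label{schu}
For $x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT^{m_n}x_n$, condition (R) reads
\begin{equation}\label{sine}
\sum_n\alpha_n(1-\alpha_n)\sin^2(\pi m_n\theta)=\infty\qquad\text{for all }\theta\in(0,1).
\end{equation}
With constant weights in $(0,1)$ this holds, for example, for $m_n=n^2$, although no two exponents are consecutive. For Ishikawa's iteration
\[
x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT\bigl((1-\beta_n)x_n\oplus\beta_nTx_n\bigr),
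\]
formula \eqref{fourier} reduces (R) to $\sum\gamma_n(1-\gamma_n)=\infty$, where $\gamma_n=\alpha_n(1-\beta_n)$. By case (c), this is the exact control condition for nonexpansive mappings in Hadamard spaces.
\end{remark}

We finally show that Theorem \ref{thm:rot} is false in general Hadamard spaces. Let $\|t\|_\Z$ be the distance from $t$ to the nearest integer.

\begin{lemma}\label{numbers}
There are positive integers $N_j$, primes $P_j\to\infty$, and integers $a_{ji}\in[1,P_j]$ ($j\ge1$, $0\le i\le N_j$) with $a_{j0}=P_j$, having the following properties. Put $\eta_{j0}=2^{-j}/N_j$, and $\eta_{ji}=2^{-j}/\sqrt{N_j}$ for $i\ge1$. Call a finitely supported integer vector $(c_{ji})$ \emph{short} if $\sum\eta_{ji}^2c_{ji}^2\le49$. Then:
\begin{itemize}
\item[(i)] $\sum c_{ji}a_{ji}\ne0$ for every nonzero short vector;
\item[(ii)] $\sum_{i=1}^{N_j}\|sa_{ji}/P_j\|_\Z^2\ge1$ whenever $P_j$ does not divide $s$.
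\end{itemize}
\end{lemma}

\begin{proof}
Suppose that the levels below $j$ have been chosen. The sums in (i), taken over short vectors supported on those levels, form a finite set $B$. Take $N=N_j$ large and a prime $P=P_j$ with $N^{N/4}\le P\le2N^{N/4}$. Put $L=7\cdot2^jN$. For large $N$ we have $P>L$ and $P>\max_{b\in B}|b|$. Choose $a_{j1},\dots,a_{jN}$ independently and uniformly from $\{1,\dots,P\}$.

Consider a short vector whose highest nonzero level is $j$. If $c_{j1}=\dots=c_{jN}=0$, its sum is $c_{j0}P+b$ with $c_{j0}\ne0$ and $b\in B$, which is nonzero. Otherwise, by Cauchy--Schwarz, $0<\sum_{i\ge1}|c_{ji}|\le L$. There are at most $2^N\binom{L+N}{N}\le2^{L+2N}$ such tuples. For each of them, $\sum_{i\ge1}c_{ji}a_{ji}$ is uniformly distributed modulo $P$. So (i) fails at level $j$ with probability at most $|B|\,2^{L+2N}/P$.

If $P\nmid s$, then $sa_{ji}$ is uniform modulo $P$ for $i\ge1$. For large $N$,
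\[
\mathbb E\exp\bigl(-N\|sa_{ji}/P\|_\Z^2\bigr)\le\frac1P+\sqrt{\frac\pi N}\le\frac2{\sqrt N}.
\]
By Markov's inequality and a union bound over $s$ modulo $P$, (ii) fails with probability at most $P(2e/\sqrt N)^N$. Both failure probabilities tend to $0$ as $N\to\infty$, so a suitable choice exists.
\end{proof}

\begin{theorem}\label{thm:counter}
There are integers $0<m_1<m_2<\cdots$ for which the iteration
\begin{equation}\label{half}
x_{n+1}=\tfrac12x_n\oplus\tfrac12T^{m_n}x_n
\end{equation}
has the following two properties.
\begin{itemize}
\item[(i)] It converges weakly to a fixed point for every nonexpansive self-mapping $T$ of a closed convex subset of a Hilbert space with $F(T)\ne\emptyset$.
\item[(ii)] There is an isometry $T$ of a separable Hadamard space, with a unique fixed point, such that from every other starting point the iteration converges strongly to a point that is not fixed.
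\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{numbers}(i), the numbers $a_{ji}$ and $a_{ji}+P_j$ ($j\ge1$, $1\le i\le N_j$) are distinct. Let $\{m_n\}$ list them in increasing order.

\textbf{(i).} Let $\theta\in(0,1)$, and let $s$ be an integer nearest to $P_j\theta$. For large $j$, $P_j$ does not divide $s$. Since $a_{ji}\le P_j$,
\[
\|sa_{ji}/P_j\|_\Z\le\|a_{ji}\theta\|_\Z+\|P_j\theta\|_\Z\le2\|a_{ji}\theta\|_\Z+\|(a_{ji}+P_j)\theta\|_\Z.
\]
By Lemma \ref{numbers}(ii), each large level contributes at least $\frac15$ to $\sum_n\|m_n\theta\|_\Z^2$. Hence \eqref{sine} holds, and Theorem \ref{thm:rot}(a) applies.

\textbf{(ii).} Let $H$ be a real Hilbert space with an orthonormal basis consisting of a vector $e_*$ and vectors $e_{ji}$ ($j\ge1$, $0\le i\le N_j$). Put $g=7e_*$, and let $\Lambda$ be the additive group generated by the vectors $a_{ji}g-\eta_{ji}e_{ji}$. The element with coefficients $(c_{ji})$ has squared norm
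\[
49\Bigl(\sum c_{ji}a_{ji}\Bigr)^2+\sum\eta_{ji}^2c_{ji}^2.
\]
By Lemma \ref{numbers}(i), every nonzero element of $\Lambda$ has norm at least $7>2\pi$. In particular $\Lambda$ is closed, and $M=H/\Lambda$ is complete and separable in the quotient metric. Comparing $e_{ji}$-coordinates shows that $g\notin\Lambda$.

We check that $M$ is $CAT(1)$. Take two points at distance less than $\pi$ and a lift of the first. Exactly one lift of the second lies within distance $\pi$ of it, and this lift realizes the distance. So the two points are joined by a unique geodesic, the image of a segment. A geodesic triangle of perimeter less than $2\pi$ therefore lifts to a broken line whose ends differ by an element of $\Lambda$ of norm less than $2\pi$. This element is $0$, so the lift is a Euclidean triangle with the same side lengths. The quotient map is nonexpansive. Hence the triangle satisfies the $CAT(0)$ comparison inequality, and thus the $CAT(1)$ inequality.

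By Lemma \ref{cone}, the Euclidean cone $X$ over $M$ is a Hadamard space. The mapping $T(r,u)=(r,u+g)$ is an isometry of $X$ whose only fixed point is the apex. Modulo $\Lambda$ we have $m_ng=v_n$, where
\[
v_n=\eta_{ji}e_{ji}\ \text{ if }m_n=a_{ji},\qquad v_n=\eta_{ji}e_{ji}+\eta_{j0}e_{j0}\ \text{ if }m_n=a_{ji}+P_j.
\]
As $\|v_n\|\le1$, the cone over the geodesic from $u$ to $u+v_n$ is a flat sector of angle $\|v_n\|$. Writing $x_n=(r_n,u_n)$, the iteration \eqref{half} becomes
\[
r_{n+1}=r_n\cos(\|v_n\|/2),\qquad u_{n+1}=u_n+v_n/2.
\]
Level $j$ contributes at most $4^{1-j}$ to $\sum\|v_n\|^2$. So $r_n$ has a positive limit whenever $r_1>0$. The coordinates of the $v_n$ are nonnegative, and their totals are $2\eta_{ji}$ for $i\ge1$ and $2^{-j}$ for $i=0$. These totals are square summable, so $\sum v_n$ converges in $H$. Thus $x_n$ converges to a point other than the apex.
\end{proof}

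\begin{remark}
(i). In the scheme of \cite{KM}, the neutral edges connect $G_1$ and each $T_i$-edge is parallel to an $I$-edge. So Corollary \ref{cor:TAN} contains \cite[Theorem 3.2]{KM} under the hypotheses used in its proof, namely \eqref{TAN} and step sizes bounded away from zero. For parameters bounded away from zero, Theorem \ref{thm:class} covers the Mann and Ishikawa iterations, the scheme of \cite{CAC}, and the Hadamard space form of \cite{XuOri}.

(ii). In Hilbert spaces, Theorem \ref{thm:rot} replaces the sufficient conditions on weights and exponents in \cite{BKR,Schu,TanXu} by a necessary and sufficient one. That a nonexpansive mapping is isometric along recurrent orbits goes back to Edelstein \cite{Edelstein}.

(iii). The iteration \eqref{half} is Schu's iteration with weight $\frac12$ at the times $m_n$ and weight $0$ at all other times. Its construction draws on several earlier ideas. Banaszczyk \cite{Ban} used quotients by discrete subgroups to obtain groups without nontrivial unitary representations, and Khot and Naor \cite{KN} found flat tori that are far from Hilbertian. Kondo \cite{Kondo}, following Gromov, studied $CAT(0)$ cones over expanders. Badea, Grivaux and Matheron \cite{BGM} showed that random sequences of integers can be equidistributed and yet tend to zero in a Hausdorff group topology.
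\end{remark}

\noindent\textbf{Open Questions:} (i). For several mappings with the powers $T_i^n$, Corollary \ref{cor:TAN} gives only a sufficient condition. Is there a finite test that is also necessary? (ii). Which condition on $\{m_n\}$ is equivalent to $\triangle$-convergence of \eqref{half} to a fixed point in all Hadamard spaces?

\begin{thebibliography}{99}
\bibitem{ACZ} Ya. I. Alber, C. E. Chidume and H. Zegeye, Approximating fixed points of total asymptotically nonexpansive mappings, Fixed Point Theory Appl. 2006, Art. ID 10673.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkh\"auser, 2008.
\bibitem{Bacak13} M. Ba\v{c}\'ak, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013), 689--701.
\bibitem{Bacak} M. Ba\v{c}\'ak, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, 2014.
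\bibitem{BGM} C. Badea, S. Grivaux and \'E. Matheron, Rigidity sequences, Kazhdan sets and group topologies on the integers, arXiv:1812.09014.
\bibitem{Ban} W. Banaszczyk, On the existence of exotic Banach--Lie groups, Math. Ann. 264 (1983), 485--493.
\bibitem{BH} M. R. Bridson and A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, 1999.
\bibitem{BKR} R. Bruck, T. Kuczumow and S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math. 65 (1993), 169--179.
\bibitem{CAC} P. Cholamjiak, A. A. N. Abdou and Y. J. Cho, Proximal point algorithms involving fixed points of nonexpansive mappings in CAT(0) spaces, Fixed Point Theory Appl. 2015, Art. 227.
\bibitem{CG} P. L. Combettes and L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, SIAM J. Optim. 27 (2017); arXiv:1704.03563.
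\bibitem{DP} S. Dhompongsa and B. Panyanak, On $\triangle$-convergence theorems in CAT(0) spaces, Comput. Math. Appl. 56 (2008), 2572--2579.
\bibitem{Ebner} O. Ebner, Nonlinear Markov semigroups and refinement schemes on metric spaces, arXiv:1112.6003.
\bibitem{Edelstein} M. Edelstein, On non-expansive mappings of Banach spaces, Proc. Cambridge Philos. Soc. 60 (1964), 439--447.
\bibitem{KM} M. A. A. Khan and H. A. Maqbool, A multi-step approximant for fixed point problem and convex optimization problem in Hadamard spaces, arXiv:1802.09717.
\bibitem{KN} S. Khot and A. Naor, Nonembeddability theorems via Fourier analysis, Math. Ann. 334 (2006), 821--852.
\bibitem{Kondo} T. Kondo, CAT(0) spaces and expanders, Math. Z. 271 (2012), 343--355.
\bibitem{LP} A. Lytchak and A. Petrunin, Cyclic projections in Hadamard spaces, J. Optim. Theory Appl. 194 (2022), 636--642.
\bibitem{Reich} S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274--276.
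\bibitem{Schu} J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, Bull. Austral. Math. Soc. 43 (1991), 153--159.
\bibitem{Stallings} J. R. Stallings, Topology of finite graphs, Invent. Math. 71 (1983), 551--565.
\bibitem{TanXu} K.-K. Tan and H.-K. Xu, Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, J. Math. Anal. Appl. 178 (1993), 301--308.
\bibitem{XuOri} H.-K. Xu and R. G. Ori, An implicit iteration process for nonexpansive mappings, Numer. Funct. Anal. Optim. 22 (2001), 767--773.
\end{thebibliography}

\end{document}
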